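# A sharp threshold for nearest neighbor descent in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearest neighbor descent builds a $K$-nearest neighbor graph by starting from random lists and repeatedly comparing each point with the neighbors of its neighbors. We analyze it on $n$ random unit vectors in dimension $d=C\log n$, where $C$ is a sufficiently large constant and $K$ is a power of $n$. We show that the lists follow a one-dimensional recursion, whose fixed point gives an explicit critical list size. Above this size, the algorithm finds the exact graph in a bounded number of rounds. Below it, the algorithm finds a polynomially small fraction of the true neighbors, however long it runs. Close to the threshold it needs more than any fixed multiple of $\log_K n$ rounds, in contrast to a conjecture of Baron and Darling.

## 1 Introduction

Many methods for clustering, visualization and semi-supervised learning begin by computing the $K$-nearest neighbor graph of the data. For large data sets, a standard tool is *nearest neighbor descent* (Dong, Charikar and Li, 2011), which is used for instance by UMAP (McInnes, Healy and Melville, 2018). Each point holds a list of $K$ other points, initially random. In each round it examines the points within two steps of itself and keeps the best $K$.

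The method is known to lose accuracy as the dimension grows, and to regain some of it when $K$ is increased. How large must $K$ be? And if $K$ is too small, can extra rounds make up for it? Baron and Darling (2019) observed satisfactory results for $K>d$ and conjectured that $\lceil 2\log_K n\rceil$ rounds suffice whenever the method works. Determining when it works was left open (Baron and Darling, 2022).

We answer these questions for random points on a sphere whose dimension is a large multiple of $\log n$ (Theorem 3.1). The list radii of all points follow one scalar recursion. If its fixed point is tighter than the true $K$-nearest neighbor radius, the exact graph is found. If it is looser, the algorithm stalls permanently. The critical list size is exponential in $d$, and the number of rounds diverges as it is approached (Corollary 3.2).

The analysis begins with a deterministic model of the algorithm, which we follow until each new list entry leads to fewer than one further entry on average (Lemma 4.2). This model ignores the dependence between comparisons. Our main technical step is to show that each overlap between chains of comparisons costs a power of $K$ (Lemma 5.2). With this we can confine the real algorithm between two perturbations of the model (Lemma 6.2).

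## 2 Definitions and previous work

### 2.1 The algorithm

Let $X_1,\dots,X_n$ be independent and uniform on the unit sphere of $\mathbb R^d$. Nearer means larger inner product. The *value* of a pair of vertices $uv$ is $\langle X_u,X_v\rangle$.

> **Nearest neighbor descent**
>
> 1. Each vertex independently draws a uniformly random list of $K$ other vertices.
> 2. For $t=0,1,2,\dots$:
>    - Let $G_t$ be the undirected graph that joins each vertex to the members of its list.
>    - (Round $t+1$.) Each $v$ replaces its list by its $K$ nearest among the vertices at distance one or two from it in $G_t$.

This is the basic synchronous algorithm of Dong et al., with forward and reverse neighbors and without subsampling. A round makes $\Theta(\sum_w\deg(w)^2)$ comparisons, counting repetitions.

For $t\ge1$, let $\theta_v(t)$ be the smallest value in the list of $v$ after round $t$. The *recall* is the fraction of the $nK$ arcs of the true $K$-nearest neighbor graph that are present in the lists.

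### 2.2 Previous work

Dong et al. gave a heuristic argument that list radii shrink geometrically in spaces of bounded growth. Baron and Darling (2019) proved a near-linear bound for a related algorithm that uses range queries instead of lists. They also showed that the list-based algorithm is not subquadratic when the interpoint distances are ordered at random. Neither result covers the list-based algorithm on random Euclidean data, and Peixoto (2024) notes the continued lack of a formal analysis. The loss of accuracy in high dimension was studied empirically by Bratić et al. (2018).

Random points on the sphere are the usual model for *searching* a neighbor graph that has already been built (Laarhoven, 2018; Prokhorenkova and Shekhovtsov, 2020; Lu, 2026). There the graph is a function of the points. Here it also depends on all earlier comparisons.

We borrow several tools. Comparing a neighbor graph with fixed-radius graphs, through uniform bounds on the neighbor radii, is a standard device; see for instance Chaudhuri et al. (2014). Our fixed-threshold process resembles the range-query algorithm of Baron and Darling and the triadic process of Korándi, Peled and Sudakov (2016). Counting witnesses, and ruling out large ones by finding one of intermediate size, are ideas from bootstrap percolation (Aizenman and Lebowitz, 1988; Balogh, Bollobás and Morris, 2012).

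## 3 Results

Fix $0<\kappa<\nu$ and let
$$n=\lceil e^{\nu d}\rceil,\qquad K=\lceil e^{\kappa d}\rceil,\qquad d\to\infty .$$
A random pair has value above $x>0$ with probability $d^{O(1)}e^{-dI(x)}$, where $I(x)=-\frac12\log(1-x^2)$. Define $s,b>0$ by
$$I(s)=\kappa,\qquad I(b)=\nu-\kappa .$$
Roughly, $s$ is the upper $1/K$ quantile of the value of a random pair, and $b$ is the value of a true $K$th nearest neighbor.

Suppose $uw$ and $wv$ both have value $a$. If $X_u$ and $X_v$ lie in independent directions from $X_w$, then $uv$ has value $a^2+(1-a^2)\zeta$, where $\zeta$ is the inner product of two random unit vectors. Keeping the best $K$ of about $K^2$ such candidates suggests the recursion
$$\alpha_0=0,\qquad \alpha_{t+1}=F(\alpha_t),\qquad F(a)=a^2+(1-a^2)s .$$
For $s<1/2$, the sequence increases strictly to $\alpha_\infty=s/(1-s)$.

**Theorem 3.1.** *For every $\gamma>0$ there is $\nu_0>0$ with the following property. Fix $\nu\le\nu_0$ and $\gamma\nu\le\kappa<\nu$. Each statement below holds with probability tending to one.*

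1. *Evolution. For any fixed $t\ge1$ with $\alpha_t<b$, we have $\max_v|\theta_v(t)-\alpha_t|=o(1)$. Moreover $G_t$ has maximum degree $(1+o(1))K$, and the recall after round $t$ is $n^{-\Omega(1)}$.*
2. *Recovery. If $\alpha_\infty>b$, the lists form the exact $K$-nearest neighbor graph after $\tau=\min\{t:\alpha_t>b\}$ rounds.*
3. *Failure. If $\alpha_\infty<b$, the supremum of the recall over all rounds is $n^{-\Omega(1)}$.*

As $\kappa$ grows, $\alpha_\infty$ increases and $b$ decreases. Let $\kappa_c$ be the point where they meet.

**Corollary 3.2.** *Let $\nu$ be sufficiently small.*

*(a) The critical list size is $e^{\kappa_cd}=n^{1/2-\sqrt\nu/2+O(\nu)}$. For all but countably many $\kappa>\kappa_c$, exact recovery takes $\Theta(nK^2)$ comparisons. As $\kappa\downarrow\kappa_c$, the exponent of this cost tends to $2-\sqrt\nu+O(\nu)$.*

*(b) For every $t$ there is a $\kappa$ with $\lceil2\log_Kn\rceil\le5$ for which the algorithm finds the exact graph with subquadratically many comparisons, although its recall after $t$ rounds tends to zero.*

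*Proof.* At $\kappa_c$ we have $s=b/(1+b)$. Since $s^2=2\kappa(1+O(\nu))$ and $b^2=2(\nu-\kappa)(1+O(\nu))$, this gives $\kappa_c/\nu=\frac12-\frac12\sqrt\nu+O(\nu)$. Each equation $\alpha_t=b$ has at most one solution $\kappa$. Away from these solutions, part 1 of the theorem bounds the degrees of $G_1,\dots,G_{\tau-1}$, and a Chernoff bound handles $G_0$.

For (b), note that $\alpha_t<\alpha_\infty=b$ at $\kappa_c$. By continuity, $\alpha_t<b<\alpha_\infty$ for $\kappa$ slightly larger. ∎

So the conjectured bound on the number of rounds fails for the algorithm of Section 2.1. (The implementation on which Baron and Darling based the conjecture omits the reverse neighbors of neighbors.)

**Conventions.** The case $\kappa>\nu/2$ is easy and is treated in Section 6.3. Until then, assume $\kappa\le\nu/2$. Put
$$A=3\sqrt\nu,\qquad \bar q=e^{(2\kappa-\nu)d}\le1,\qquad V=e^{\sqrt d},\qquad \delta=e^{-d^{1/3}} .$$
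We have $\sqrt{\gamma\nu}\le s\le\sqrt\nu$. A *threshold* is a number in $[0.9s,A/2]$. The numbers $s$, $\alpha_\infty$ and $b$ lie in the interior of this interval.

We write $\eta$ for any quantity of size $O_\gamma(A)$, and $e^{\pm z}$ for a factor between $e^{-z}$ and $e^z$. We first take $\nu_0$ small in terms of $\gamma$, and then take $d$ large.

## 4 A deterministic model

### 4.1 Schedules and weights

The value of a random pair has density $\rho(x)=\Theta(\sqrt d)(1-x^2)^{(d-3)/2}$. Given that $uv$ has value $c$, the values $x,y$ of $uw,wv$ have joint density $\rho(x)\rho(y)R(x,y,c)$, where
$$R(x,y,c)=c_d\,\frac{(1-x^2-y^2-c^2+2xyc)_+^{(d-4)/2}}{[(1-x^2)(1-y^2)(1-c^2)]^{(d-3)/2}},\qquad c_d\to1 .$$
On $[-A,A]^3$, differentiation gives $\partial_c\log R=d\,(xy+O(A^3))+O(1)$. By symmetry, every partial derivative of $\log R$ is at most $2A^2d$ in absolute value there. Hence $R=e^{\pm7A^3d}$ on this cube. For thresholds $a,c$ we also have
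$$R(a,a,c)\rho(c)=d^{O(1)}\exp\Big(-d\,I\Big(\frac{c-a^2}{1-a^2}\Big)\Big).\tag{4.1}$$

A *schedule* consists of a number of vertices $N$, an edge probability $p$, and thresholds $a_1,\dots,a_T$. Set $J_0=[-1,1]$ and $J_h=[a_h,A]$ for $h\geq1$. The *weights* of the schedule are $g_0=p$ and
$$g_{h+1}(c)=\sum_{\max(i,j)=h}N\iint_{J_h\times J_h}g_i(x)g_j(y)\rho(x)\rho(y)R(x,y,c)\,dx\,dy .\tag{4.2}$$
In particular $g_1=Np^2$. Write $q_t=\sum_{h\le t}g_h$. Informally, $g_h(c)$ is the chance that a pair of value $c$ is first compared in round $h$.

Call a positive function *slow* if its logarithmic derivative is at most $2A^2d$ in absolute value on $[-A,A]$. All weights and their sums are slow. For a threshold $a$, put
$$|g|_a=n\int_a^Ag\rho,\qquad Q(a)=|1|_a=d^{O(1)}ne^{-dI(a)} .$$

If $g,g'$ are slow, the logarithmic derivative of $gg'\rho$ lies in $[-d,-sd/2]$ on $[0.9s,A]$. So under a density proportional to $gg'\rho$ on $[a,A]$, the overshoot $x-a$ is dominated by an exponential variable of rate $sd/2$. Consequently
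$$\mathbb E\,e^{\pm2A^2d(x-a)}=e^{\pm\eta}.\tag{4.3}$$
For slow $g,g'$, thresholds $a\le a'$ and $|c|\le A$, these facts give
$$|g|_a=e^{\pm\eta}g(a)Q(a),\qquad e^{-2d(a'-a)}\le\frac{|g|_{a'}}{|g|_a}\le e^{-sd(a'-a)/2},\tag{4.4}$$
$$n\iint_{[a,A]^2}g(x)g'(y)\rho(x)\rho(y)R(x,y,c)\,dx\,dy=e^{\pm\eta}\,\frac{|g|_a|g'|_a}{n}\,R(a,a,c).\tag{4.5}$$

**Lemma 4.1.** *If $g_0,\dots,g_h$ change by factors $e^{\pm z}$ and $a_h$ changes by at most $z'$, then $g_{h+1}$ changes by a factor $e^{\pm(2z+4dz')}$ on $[-A,A]$.*

*Proof.* For $h=0$ this is immediate. Otherwise the integrand of (4.2) has logarithmic derivative in $[-d,0]$ in each variable. The logarithm of the integral is therefore $2d$-Lipschitz in each lower limit. ∎

### 4.2 The nominal schedule

The *nominal schedule* has $N=n$ and $p=2K/n$, with each $a_t$ chosen so that $|q_t|_{a_t}=K$. Its thresholds increase with $t$. After a short time, all later rounds can be bounded by one further weight $g_*$.

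**Lemma 4.2.** *There is $T=O(\log d)$, with $T\to\infty$, such that the nominal schedule has these properties.*

*(a) $a_t=\alpha_t+O(t\log d/d)$ for $1\le t\le T$.*

*(b) There is a slow function $g_*$ such that, if $*$ is regarded as an index larger than $T$, then for $|c|\le A$,*
$$1.015\sum_{\max(i,j)\in\{T,*\}}n\iint_{J_T\times J_T}g_i(x)g_j(y)\rho(x)\rho(y)R(x,y,c)\,dx\,dy\ \le\ g_*(c).\tag{4.6}$$

*(c) Each of $g_1,\dots,g_T,g_*$ equals $\Theta(\bar q)\,e^{\pm7A^3d}$ on $[-A,A]$.*

*Proof.* Since $q_1$ is the constant $(2K+4K^2)/n$, we have $a_1=s+O(\log d/d)$. Let $\phi_t=|g_t|_{a_t}/K$ be the fraction of a list that is new in round $t$. By (4.5), for $t\ge1$,
$$g_{t+1}(c)=e^{\pm\eta}\,\phi_t(2-\phi_t)\,\frac{K^2}{n}R(a_t,a_t,c).\tag{4.7}$$
By (4.1) and (4.4), both $|q_t|_a$ and $|g_{t+1}|_a$ are below $K/2$ once $a$ exceeds $\max(a_t,F(a_t))$ by a suitable $O(\log d/d)$. Since $0\le F'\le1$, induction gives $a_t\le\alpha_t+O(t\log d/d)$. In particular $a_t$ is a threshold for all $t\le\log^2d$.

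*A two-variable recursion.* Define
$$M_t=\frac{n}{K\,R(a_t,a_t,a_t)\,Q(a_t)},\qquad z_t=\frac{|g_{t+1}|_{a_t}}{K},\qquad r=\frac{Q(a_t)}{Q(a_{t+1})}.$$
By (4.4), a slow function changes by a factor $r^{\pm\eta}$ between $a_t$ and $a_{t+1}$. The same holds for $a\mapsto R(a,a,a)$. Hence each of the three ratios
$$1+z_t=\frac{|q_{t+1}|_{a_t}}{|q_{t+1}|_{a_{t+1}}},\qquad \frac1{1-\phi_{t+1}}=\frac{|q_t|_{a_t}}{|q_t|_{a_{t+1}}},\qquad \frac{M_{t+1}}{M_t}$$
equals $e^{\pm\eta}r^{1\pm\eta}$. Together with (4.7), this yields
$$z_t=e^{\pm\eta}\frac{\phi_t(2-\phi_t)}{M_t},\qquad M_{t+1}=e^{\pm\eta}M_t(1+z_t)^{1\pm\eta},\qquad 1-\phi_{t+1}=e^{\pm\eta}(1+z_t)^{-1\pm\eta}.\tag{4.8}$$

Initially $\phi_1\ge0.99$ and $M_1\ge e^{-d}$. Whenever $\phi_t\ge0.99$ and $M_t\le10^{-3}$, (4.8) gives $\phi_{t+1}\ge0.99$ and $M_{t+1}\ge\sqrt{M_t}$. So in $O(\log d)$ steps we reach a state with $\phi\ge0.99$ and $M>10^{-3}$. If $M\ge10$ at this time, call it $T$.

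Otherwise the state $(M,\phi)$ lies in $[10^{-3},10]\times[0.99,1]$. Consider (4.8) with $\eta=0$, namely
$$M'=M+\phi(2-\phi),\qquad \phi'=1-M/M',$$
started from this state and indexed from zero. Then $M_1\ge M_0+0.9999$ and
$$M_2=M_1+1-(M_0/M_1)^2\ge1.999+0.74M_0 .$$
If $M_0\ge0.6$, then $M_2\ge2.4$. If not, then $M_1/M_2\le2/3$ and so $M_3\ge2.4$.

Also $M_{t+1}/M_t=1/(1-\phi_{t+1})$, while $M_t\le10+t$. Hence $\phi_t\le10^{-3}$ for some $t\ge3$ that is bounded by an absolute constant. Up to that time, $\phi$ is bounded away from zero by compactness. For small $\eta$, the recursion (4.8) stays as close as we like to this one over these boundedly many steps.

In both cases we obtain $T=O(\log d)$ such that $\phi_t=\Omega(1)$ for all $t\le T$, and
$$M_T\ge10\qquad\text{or}\qquad M_T\ge2.3\ \text{ and }\ \phi_T\le0.002 .$$

*The three claims.* Since $\phi_t=\Omega(1)$, (4.1) and (4.7) give $a_{t+1}\ge F(a_t)-O(\log d/d)$. This completes (a). For fixed $t$ we have $\alpha_t/(1+\alpha_t)<s$, so $M_t\to0$ by (4.1). Thus $T\to\infty$.

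Take $\psi=2$ in the first case and $\psi=0.05$ in the second, and set
$$g_*(c)=1.02\,(\psi^2+2\psi)\frac{K^2}{n}R(a_T,a_T,c).$$
Then
$$|g_T+g_*|_{a_T}\le\big(\phi_T+1.03(\psi^2+2\psi)/M_T\big)K\le\psi K .$$
Since $|q_{T-1}|_{a_T}\le K$, (4.5) bounds the sum in (4.6) by $e^\eta(\psi^2+2\psi)K^2R(a_T,a_T,c)/n$. This proves (b). Part (c) follows from (4.7) and the definitions of $g_1$ and $g_*$. ∎

## 5 Counting derivations

Call a schedule *admissible* if $K\le N\le n$, $p\le3K/n$, $T=O(\log d)$, and every weight other than $g_0$ equals $\bar q\,e^{\pm8A^3d}$ on $[-A,A]$. The schedule may include a slow weight $g_*$. In that case we require $N=n$, and we require (4.6) with $1.01$ in place of $1.015$.

Throughout this section we fix an admissible schedule, $N$ independent uniform points, and an independent Erdős–Rényi graph $G$ with edge probability $p$.

### 5.1 Regular configurations

Call a pair *close* if its value is at least $0.9s$. Let $D=2\lceil30/\gamma\rceil+2$. A set of points is *regular* if all values lie in $[-A,A]$ and every subset $S$ of size at most $2V$ contains at most $D|S|$ close pairs.

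We will generate points one at a time, possibly using auxiliary randomness and possibly stopping early. Such a sequence of at most $n$ points is *tame* if the following hold.

- It starts with at most two fixed points, whose value lies in $[-A,A]$.
- Each later point has a *base* of at most two earlier points, determined by the past.
- Given the past, the point has a sub-probability density of at most $K^3$ with respect to the uniform measure. This density is invariant under rotations that fix the base, and it vanishes unless the inner products with the base lie in $[-A,A]$.

**Lemma 5.1.** *(a) A tame sequence is regular with probability at least $1-1/n$.*

*(b) Fix $f$ pairs of indices among the first $2V$, none consisting of the two fixed points. Consider the event that the sequence is regular, that all $f$ pairs are close, and that none of them joins a point to its base. This event has probability at most $K^{-f/4}$.*

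The proof is in Appendix A.

### 5.2 Diagrams

A diagram records why some pairs were compared. Its *labels* are $0<1<\dots<T<*$, where $*$ is allowed only if the schedule includes $g_*$. Let $h^+$ be the label after $h$. We set $*^+=*$, $J_*=J_T$ and $q_*=q_T+g_*$.

A *diagram* is a set of at most $V$ labelled pairs of vertices, called *nodes*. Among them is a list of distinct *tops* $vu_1,\dots,vu_j$. We require the following.

- Every node of label $0$ is an edge of $G$.
- Every other node $uu'$ has a designated *midpoint* $w$, and its *parents* $uw,wu'$ are nodes. If $h$ is the larger of their labels, then both have values in $J_h$, and $uu'$ has label $h^+$.
- No node is its own ancestor, and every node is a top or an ancestor of a top.

We *explore* a diagram by recording its tops and then processing the recorded nodes of positive label in order. Processing a node records whichever of its parents are not yet recorded.

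If the midpoint has not been seen before, the step is a *growth step*, and it records two nodes. Otherwise it is a *fold*, and the nodes it records, if any, are called *extra*. A *witness* is a diagram with one top, no label $*$, and no folds. Its label is the label of its top.

We also need to control pairs that can be derived in two ways. A *double diagram* consists of a witness $\omega$, a node $e$ of $\omega$ with positive label, and a diagram whose single top $e'$ is the same pair as $e$. We require that:

- the label of $e'$ is at most that of $e$;
- $e'$ has label $0$ or has a different midpoint from $e$;
- every other pair common to the two diagrams has the same label and midpoint in both.

In the next lemma, we count only diagrams whose points form a regular set. A diagram with $k$ nodes of label $*$ is counted with multiplicity $1.01^k$. For $t\le T$, put
$$\Delta_t=2^{t+2}\max_{1\le h<t}q_h(a_h)+K^{-1/5},$$
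where an empty maximum is zero.

**Lemma 5.2.** *In (a) and (c), condition on $X_u,X_v$ having value $c\in[-A,A]$. In (b), condition on $X_v$.*

*(a) For any label $t$, the expected number of diagrams with a single top $uv$ of label at most $t$ is at most $2q_t(c)$.*

*(b) Let $N=n$ and $m=|q_t|_a\ge1$. Consider diagrams with $j$ tops at $v$, all with label at most $t$ and value in $[a,A]$. The expected number without folds is at most $m^j$. The expected number with a fold is at most $K^{-1/5}m^j$.*

*(c) Let $r\le t\le T$. Consider double diagrams in which $\omega$ has top $uv$ and label at most $t$, and $e'$ has label at most $r$. Their expected number is at most $q_t(c)(q_r(c)+\Delta_t)$.*

*Proof.* We explore a double diagram by first exploring $\omega$, then recording $e'$ as an additional node and continuing. Let $f$ be the number of extra nodes, $k$ the number of folds, and $\ell$ the number of nodes of label $0$.

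*Folds require extra nodes.* Suppose there are $i$ growth steps. An ordinary diagram then has $1+j+i$ vertices, and $\ell=j+i+f-k$. The nodes of label $0$ connect all the vertices, so $k\le f$. For a double diagram the same count gives $k\le f+1$.

We claim that in a double diagram, too, $f=0$ implies $k=0$. Before the first fold, the only triangles of recorded pairs are those made by growth steps. So if the first fold records nothing, it uses the same triangle as an earlier growth step. The two nodes processed at these steps cannot be $e$ and $e'$, because their midpoints differ. Hence each lies on a parent pair of the other. Since the label of $e'$ is at most that of $e$, each then has a smaller label than the other, which is impossible.

*Turning the count into a probability.* Number the vertices in order of discovery and fix the resulting labelled shape. Let $i'$ be the number of vertices that are not conditioned on. The expected number of copies of the shape is at most $N^{i'}p^\ell$ times the probability that independent uniform points satisfy its constraints.

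For a node $e$ of label $h$ and value $x$, write $g(e)=g_h(x)$. Then
$$p^\ell=\prod_{\text{all nodes}}g(e)\Big/\prod_{\text{nodes of positive label}}g(e).$$
Assign each factor in the numerator to the step that records the node. Assign each factor in the denominator to the step that processes it.

A growth step that processes $e$ and records $e_1,e_2$ receives $Ng(e_1)g(e_2)/g(e)$, restricted to values in the appropriate $J_h$. By (4.2), this is a probability density for the two labels and the position of the midpoint. If $e$ has label $*$, it is a sub-probability density by (4.6), even after multiplication by $1.01$.

In (b), each top receives $m$ times a probability density for its label and its new endpoint. In (a) and (c), the top receives $q_t(c)$ times a distribution on labels. The remaining factor is at most
$$\Phi=1.01^k\prod_{\text{extra nodes}}g(e)\Big/\prod_{\text{nodes processed by folds}}g(e),$$
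with a further factor $g(e')$ in a double diagram.

A *script* specifies the steps at which folds occur, the indices of their midpoints, and the endpoint indices and labels of the extra nodes. For a double diagram it also specifies the index of $e$ and the label of $e'$.

Given a script, run the exploration with tops and growth steps drawn from the densities above. Stop if the script or a constraint is violated, or if a value falls outside $[-A,A]$. The total contribution of the script is at most $m^j$ in (b), or $q_t(c)$ in (a) and (c), times
$$\mathbb E\big[\Phi;\ \text{the exploration completes and its points are regular}\big].\tag{5.1}$$

The points so generated are tame. A midpoint of a node of label $1$ is uniform and has empty base. Any other midpoint has the endpoints of its node as base, and a new endpoint of a top has base $\{v\}$. All densities are at most $(T+2)^2n\bar q\,e^{24A^3d}\le K^3$.

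*Scripts with $f\ge1$.* Let $f_0$ be the number of extra nodes of label $0$. Each of these has weight $p\le4\bar q/K$. The numerator of $\Phi$ has at least as many weights as the denominator, and $\bar q\le1$. Therefore
$$\Phi\le1.01^{f+1}e^{8A^3d(2f+2)}(4/K)^{f_0}\le K^{f/100-f_0}.$$
The other $f-f_0$ extra nodes are close pairs, and none joins a point to its base. By Lemma 5.1(b), the expectation (5.1) is at most $K^{f/100-f/4}$. There are $V^{O(f)}=e^{o(d)f}$ scripts with $f$ extra nodes. The sum of (5.1) over all scripts with $f\ge1$ is thus at most $K^{-1/5}$.

*Scripts with $f=0$.* In (a) and (b) there is one such script, and $\Phi=1$. In (c) we have $\Phi=g(e')$, which we must sum over $e$ and the label of $e'$. The top contributes at most $q_r(c)$.

Any other choice of $e$ was created with a value $x\in J_h$, where $h$ is at least its label and $1\le h<t$. It contributes at most $q_h(x)$. By (4.3), this has conditional expectation at most $2q_h(a_h)$ at the time of creation. There are fewer than $2^{t+1}$ nodes, and (c) follows. ∎

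### 5.3 Existence of witnesses

Lower bounds require that different witnesses usually have different tops. To show this, we introduce a process with fixed thresholds.

The edges of $G$ are *born* at time $0$. A pair $uu'$ that has not yet been born is born at time $h+1$ if it has a *valid* midpoint $w$. Here $w$ is valid if $uw$ and $wu'$ have values in $J_h$, both are born by time $h$, and at least one is born at time $h$.

A node of a witness has a *foreign birth* if it has positive label and is born at time $0$, or if it is born with a valid midpoint other than its own. A witness is *$r$-clean* if none of its nodes has a foreign birth by time $r$.

Induction on time shows that in an $r$-clean witness, every node of label $h\le r$ is born at time $h$. When $h>0$, its own midpoint is the only valid one. No other node of the witness is born by time $r$.

**Lemma 5.3.** *Condition on $uv$ having value $c\in[-A,A]$, and let $r\le t\le T$. Let $W$ be the number of $r$-clean witnesses for $uv$ of label at most $t$ if the $N$ points are regular, and $0$ otherwise. Then*
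$$q_t(c)\big(1-q_r(c)-2\Delta_t\big)\le\mathbb EW\le q_t(c).$$

*Proof.* By (4.2), the expected number of all witnesses of label at most $t$ is $q_t(c)(1-O(4^t/N))$. The error comes from choosing distinct vertices. The points of a randomly generated witness, followed by independent uniform points, form a tame sequence. So irregular samples contribute at most $q_t(c)/n$.

Suppose a witness is not $r$-clean. Take its earliest foreign birth, say that of $e$ at time $h\le r$. Trace this birth back to $G$ through valid midpoints, starting with the foreign one, and label each pair by its birth time. The witness has no foreign birth before time $h$, so the result is a double diagram. Now apply Lemma 5.2(c). ∎

**Lemma 5.4.** *Let $N=n$, $t\le T$ and $m=|q_t|_a\in[K/2,2K]$. Suppose $q_t(a)+\Delta_t\le e^{-\Omega(d)}$. Fix a vertex $v$. With probability at least $1-e^{-d^2}$, at least $(1-3\delta)m$ pairs $vu$ have value in $[a,A]$ and a witness of label at most $t$.*

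*Proof.* Condition on $X_v$. Let $Z$ be the sum of the variables $W$ of Lemma 5.3, with $r=t$, over all pairs $vu$ of value in $[a,A]$. By that lemma and (4.3), $\mathbb EZ=(1-e^{-\Omega(d)})m$.

Two distinct $t$-clean witnesses of label at most $t$ have distinct tops, and their union is a diagram. This diagram has a fold if they share a vertex other than $v$. Lemma 5.2(b) gives $\mathbb E[Z(Z-1)]\le(1+K^{-1/5})m^2$. By the inequalities of Chebyshev and Markov, with probability at least $1/2$ we have both of the following:

- $Z\ge(1-\delta)m$;
- at most $4K^{-1/5}m^2$ ordered pairs of these witnesses share a vertex other than $v$.

On this event, discard every witness that meets at least $K^{-1/10}m$ others. We can then select $\lceil(1-2\delta)m\rceil$ witnesses such that each vertex other than $v$ lies in at most $2K^{-1/10}m$ of them.

The probability space is a product, whose coordinates are the points and the edge indicators. Weight each coordinate by the number of selected witnesses that use it. A witness uses at most $2^{t+1}$ coordinates, so the squared weights sum to at most $2^{t+2}K^{-1/10}m^2$.

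An outcome that violates the conclusion must destroy at least $\delta m$ of the selected witnesses. It must therefore differ on coordinates of total weight at least $\delta m$. So the convex distance to the set of violating outcomes is at least $\delta K^{1/20}2^{-(t+2)/2}\ge3d$. By Talagrand's inequality (Appendix B), that set has probability at most $2e^{-9d^2/4}$. ∎

**Lemma 5.5.** *Suppose $\Delta_T=o(1)$. Condition on $uv$ having a value $c\in[-A,A]$ with $q_T(c)\ge1$. Then $uv$ has a witness of positive label with probability at least $1/(3d)$.*

*Proof.* Let $t\ge1$ be the first time at which $q:=q_t(c)\ge1/d$. Take $W$ from Lemma 5.3 with $r=t-1$. Then $\mathbb EW=(1-o(1))q$.

Two distinct witnesses counted by $W$ both have label $t$, have different top midpoints, and form a double diagram. Hence $\mathbb E[W(W-1)]\le q(q+o(1))$, and
$$\mathbb P(W>0)\ge\frac{(\mathbb EW)^2}{\mathbb EW^2}\ge\frac1{2d}.$$
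A witness of label $0$ exists with probability only $p$. ∎

## 6 Analysis of the algorithm

Generate the initial lists by giving each ordered pair an independent uniform mark in $[0,1]$, and letting each vertex take its $K$ smallest outgoing marks. Let $G^\pm$ contain the pairs having a mark below $(1\pm K^{-1/3})K/n$. These are Erdős–Rényi graphs, with edge probabilities $p^\pm=e^{\pm\delta}\,2K/n$.

Let $E_o$ be the event that:

- the sample is regular;
- $G^-\subseteq G_0\subseteq G^+$;
- every vertex has its true $K$th nearest neighbor at value $b+O(\log d/d)$.

By Lemma 5.1(a) and Chernoff bounds, $\mathbb P(E_o)\to1$.

### 6.1 Tracking the lists

Let $P_0=G_0$, and let $P_{t+1}$ consist of $P_t$ and all pairs with a common neighbor in $G_t$. Thus $P_t$ is the set of pairs compared by round $t$. By induction, for $t\ge1$ the list of $v$ consists of its best $K$ partners in $P_t$. In particular, $\theta_v(t)$ is nondecreasing in $t$.

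Label each compared pair by the first $t$ for which it lies in $P_t$, using $*$ if $t>T$. For each pair first compared in round $t+1$, fix a common neighbor in $G_t$ as its midpoint.

**Lemma 6.1.** *Assume $E_o$, and consider any schedule.*

*(a) Suppose $\theta_v(h)\ge a_h$ for all $v$ and $1\le h<t$. Then any distinct pairs $vu_1,\dots,vu_j\in P_t$, together with their ancestors, satisfy the definition of a diagram in $G^+$, except perhaps for the size limit. If the hypothesis holds for all $h\le T$, this is true of pairs compared in any round.*

*(b) Suppose $\theta_v(h)\le a_h$ for all $v$ and $1\le h<t$. Then every pair with a witness in $G^-$ of label at most $t$ belongs to $P_t$.*

*Proof.* For $h\ge1$, any edge of $G_h$ that lies in $P_{h-1}$ also lies in $G_{h-1}$. So a pair first compared in round $h+1$ has a parent first compared in round $h$. Both of its parents have value at least $\min_v\theta_v(h)$. This gives (a).

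For (b), a pair of $P_h$ with value at least $a_h$ is an edge of $G_h$. Now use induction on the label. ∎

From now on, $a_t$, $q_t$ and $T$ refer to the nominal schedule. Let $\delta_t=d^{2t}\delta$, so that $d\delta_T\to0$. We define two further schedules with $N=n$.

- The *generous* schedule has edge probability $p^+$, thresholds $a_t-\delta_t$, and the weight $g_*$ of Lemma 4.2.
- The *strict* schedule has edge probability $p^-$ and thresholds $a_t+\delta_t$.

Write $q_t^+$ and $q_t^-$ for their cumulative weights. By Lemma 4.1, their weights of index $t$ are within $e^{\pm\delta_t}$ of the nominal ones. Both schedules are therefore admissible.

**Lemma 6.2.** *Let $T'=T$ if $\alpha_\infty<b$. Otherwise let $T'$ be any fixed integer with $\alpha_{T'}<b$. With probability tending to one, for all $v$ and $1\le t\le T'$,*
$$|\theta_v(t)-a_t|\le\delta_t\qquad\text{and}\qquad\deg_{G_t}(v)\le(1+o(1))K .$$

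*Proof.* We bound the probability that $E_o$ holds and the claim first fails at time $t$. By (4.4),
$$|q_t^+|_{a_t+\delta_t}\le(1-5\delta_t)K,\qquad |q_t^-|_{a_t-\delta_t}\ge(1+5\delta_t)K .$$
These two quantities, and also $|q_t^+|_{a_t-\delta_t}$, equal $(1+o(1))K$.

*Upper counts.* Take $a=a_t\pm\delta_t$, $m=|q_t^+|_a$ and $j=\lceil d^2/\delta\rceil$. Suppose $v$ has at least $(1+\delta)m$ partners in $P_t$ with value at least $a$. By Lemma 6.1(a), the generous schedule then has at least $((1+\delta/2)m)^j$ diagrams with $j$ such tops. Each has at most $j2^{t+1}\le V$ nodes. By Lemma 5.2(b), this has probability at most
$$2(1+\delta/2)^{-j}\le2e^{-d^2/4}.$$
Outside this event, $v$ has fewer than $K$ partners of value at least $a_t+\delta_t$. So $\theta_v(t)\le a_t+\delta_t$.

*Lower counts.* For $1\le h\le T'$, (4.4) and Lemma 4.2(a) give
$$q_h^-(a_h\pm\delta_h)=O\big(K/Q(a_h)\big)=e^{-d(I(b)-I(\alpha_h))+o(d)}=e^{-\Omega(d)},$$
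uniformly in $h$. So Lemma 5.4 applies to the strict schedule with $a=a_t-\delta_t$. By Lemma 6.1(b), outside an event of probability $e^{-d^2}$, the vertex $v$ has at least $K$ partners in $P_t$ of value at least $a_t-\delta_t$. So $\theta_v(t)\ge a_t-\delta_t$.

Once this holds for all $v$, every edge of $G_t$ has value at least $a_t-\delta_t$. The upper count at this value then bounds the degrees. A union bound over $v$ and $t$ finishes the proof. ∎

### 6.2 Failure

We now prove parts 1 and 3 of Theorem 3.1. Assume $E_o$ and the conclusion of Lemma 6.2, and use the generous schedule.

First suppose $\alpha_\infty<b$. We claim that, with probability tending to one, every pair that is ever compared has at most $V/3$ ancestors, counting itself.

If not, take an exception that was compared as early as possible. Each of its parents has at most $V/3$ ancestors. So it is the top of a diagram with between $V/3$ and $V$ nodes. A node with a label other than $*$ has fewer than $2^{T+1}$ ancestors. The diagram therefore has at least $V/2^{T+5}\ge d^2$ nodes of label $*$. By Lemma 5.2(a), the probability that such a diagram exists is at most
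$$2n^2\max_{|c|\le A}q_*^+(c)\cdot1.01^{-d^2}\to0 .$$
Hence every pair compared in any round is the top of a diagram.

We can now treat both parts together. For part 1, let $t$ be the given round, and put $q=q_t^+$, $a=a_t$ and $\alpha=\alpha_t$. For part 3, put $q=q_*^+$, $a=a_T$ and $\alpha=\alpha_\infty$. In each case $|q|_a\le4K$ and $a\le\alpha+o(1)$.

Let $b'=(\alpha+b)/2$. Every arc of the true neighbor graph has value in $[b',A]$. By Lemma 5.2(a) and (4.4), the expected number of ordered pairs with such a value that are tops of the relevant diagrams is at most
$$2n|q|_{b'}\le8nKe^{-sd(b'-a)/2}=nKe^{-\Omega(d)} .$$
Markov's inequality shows that the recall is $e^{-\Omega(d)}=n^{-\Omega(1)}$. In part 3 the count includes every pair ever compared, so the bound holds for all rounds at once. The other assertions of part 1 follow from Lemmas 4.2(a) and 6.2. ∎

### 6.3 Recovery

It suffices to show that $P_\tau$ contains every arc of the true neighbor graph.

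If $\kappa>\nu/2$, then $\tau=1$. The inclusion $G^-\subseteq G_0$ still holds with probability tending to one. A given pair has no common neighbor in $G^-$ with probability at most $\exp(-K^2/n)$, and a union bound finishes this case.

Now let $\kappa\le\nu/2$, so that $\tau\ge2$. For a large enough constant $C'$, with probability tending to one,
$$\theta_v(t)\le a_t':=\alpha_t+C'\log d/d\qquad\text{for all $v$ and }1\le t<\tau .\tag{6.1}$$
If $\alpha_t<b$, this follows from Lemma 6.2. If $\alpha_t=b$, it follows from $E_o$, because no list can be better than the true one.

Consider the schedule $(n,p^-,a_1',\dots,a_\tau')$, with $a'_\tau$ given by the same formula. Denote its weights by $g_h'$ and $q_h'$. Since $\tau$ is fixed, Lemma 4.1 puts them within $d^{O(1)}$ of the nominal weights. For $1\le h<\tau$ we have $\alpha_h\le b$, so
$$q_h'(a_h')\le d^{O(1)}K/Q(\alpha_h)\le d^{O(1)} .\tag{6.2}$$

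Write $a=\alpha_{\tau-1}$. By (4.7), $g'_\tau(c)=d^{O(1)}K^2R(a,a,c)/n$. Since $n\rho(b)=d^{O(1)}K$, (4.1) gives
$$g_\tau'(b)=d^{O(1)}K\exp\Big(-d\,I\Big(\frac{b-a^2}{1-a^2}\Big)\Big)=e^{\Omega(d)} .$$
The last step uses $a\le b<F(a)$. Up to bounded factors, $R(a,a,c)$ is proportional to $(1-2a^2/(1+c))^{d/2}$, which increases with $c$. Hence
$$g_\tau'(c)\ge e^{\Omega(d)}\qquad\text{uniformly for }b-o(1)\le c\le A .\tag{6.3}$$

Condition on a pair $uv$ having such a value. Split the other vertices into $L=d^{C''}$ groups of equal size, ignoring any remainder, where $C''\ge3$ is a large integer. Add $u$ and $v$ to each group, and let $N$ be the resulting size.

Replacing $n$ by $N$ multiplies each $g_h'$ with $h\ge1$ by a factor between $(N/n)^{2^h}$ and $N/n$. The new schedule is therefore admissible. By (6.2) it has $\Delta_\tau=o(1)$ when $C''$ is large, and by (6.3) it has $q'_\tau(c)\ge1$.

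By Lemma 5.5, each group contains a witness of positive label for $uv$ with probability at least $1/(3d)$. These events are independent, since they involve disjoint sets of random points and edges. So all of them fail with probability at most $e^{-d^2/3}$.

A union bound shows that, with probability tending to one, every arc of the true neighbor graph has a witness in $G^-$ of label at most $\tau$. By (6.1) and Lemma 6.1(b), all these arcs lie in $P_\tau$. This proves part 2 of Theorem 3.1. ∎

## 7 Final remarks

The theorem requires $d/\log n$ to exceed a large constant, which we have not tried to optimize. This assumption ensures that the cost of an extra close pair, of order $A^2d$ in the exponent, outweighs the gain from a fold, of order $A^3d$.

The threshold condition itself makes sense for every $\nu$. It can be written as
$$K>\Big(\frac{(1+b)^2}{1+2b}\Big)^{d/2}.$$
As the sample becomes dense, $b\to1$ and the base tends to $4/3$. The resulting size $(4/3)^{d/2}$ is familiar from lattice sieving (Nguyen and Vidick, 2008). We conjecture that this is the correct threshold for all $\nu$, but our proof does not reach that far.

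We have also not treated the critical case $\alpha_\infty=b$, or lists shorter than $n^\gamma$. The algorithm is not known to be monotone in $K$, so failure for very short lists does not follow formally from Theorem 3.1.

## Appendix A: Proof of Lemma 5.1

We use the cap bound $\mathbb P(U_1\ge x)\le e^{-mx^2/2}$ for $x\geq0$ and $U$ uniform on the unit sphere of $\mathbb R^m$ (Ball, 1997, Lemma 2.2). Put $k_1=\lceil30/\gamma\rceil$ and $k_0=4(D+8)$.

*One new point.* Let $Y$ be the next point of a tame sequence. Let $y_1,\dots,y_j$ be given points outside its base, with $j\le k_0$. Suppose that all values among these points and the base lie in $[-A,A]$.

Write $Y=P+\sqrt{1-\|P\|^2}\,U$, where $P$ is the projection of $Y$ onto the span of its base. Given $P$, the vector $U$ is uniform on the unit sphere of the orthogonal complement. We have
$$|\langle P,y_i\rangle|\le3A^2,\qquad \Big\|\sum_iy_i\Big\|^2\le j(1+jA).$$
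If $Y$ is close to every $y_i$, then $\langle U,\sum_iy_i\rangle\ge j(0.9s-3A^2)$. Since $s^2\ge1.9\kappa$,
$$\mathbb P(Y\text{ is close to }y_1,\dots,y_j)\le\exp\Big(-\frac{(d-2)\,j\,(0.9s-3A^2)^2}{2(1+jA)}\Big)\le K^{-j/2}.\tag{A.1}$$
The same decomposition gives $\mathbb P(|\langle Y,y_1\rangle|>A)\le2n^{-4}$.

*Part (a).* Consider the first point that creates a value outside $[-A,A]$. By the last bound, such a point exists with probability at most $2n^{-2}$.

Now suppose that some set $S$ of size at most $2V$ has more than $D|S|$ close pairs. Remove the fixed points, and repeatedly delete points with fewer than $2k_1$ close partners. This leaves a nonempty set, of some size $\sigma\le2V$, in which every point has at least $2k_1$ close partners. By averaging over orderings, we can order it so that at least half of its points have $k_1$ or more earlier close partners.

Any $\sigma$ non-fixed points of a tame sequence have joint density at most $K^{3\sigma}$ with respect to independent uniform points. For independent uniform points, (A.1) can be applied in any order. So the probability that such a set exists, with all values in $[-A,A]$, is at most
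$$\sum_{1\le\sigma\le2V}(2nK^3)^\sigma\big(\sigma^{k_1}K^{-k_1/2}\big)^{\sigma/2}\le\sum_{\sigma\ge1}\big(2n^4K^{-k_1/5}\big)^\sigma=O(n^{-2}).$$

*Part (b).* Call a non-fixed index a *hub* if it lies in more than $k_0$ of the $f$ pairs. The number of hubs is $H\le2f/k_0$. At a cost of $K^{3H}$ in probability, we may replace the hub points by independent uniform points and reveal them at the start.

On the event in question, at most $(D+2)H$ of the pairs have both ends among the hubs and fixed points. Charge each remaining pair to its latest endpoint that is neither a hub nor fixed. Each point is charged for at most $k_0$ pairs, and their other ends are known when it is generated. Applying (A.1) in sequence bounds the probability by
$$K^{3H}\,K^{-(f-(D+2)H)/2}\le K^{-f/4}.\qquad∎$$

## Appendix B: Talagrand's inequality

For a subset $\mathcal A$ of a product probability space, the *convex distance* from an outcome $\omega$ to $\mathcal A$ is
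$$d_T(\omega,\mathcal A)=\sup_{w\ge0,\ \|w\|_2\le1}\ \inf_{\omega'\in\mathcal A}\ \sum_{i:\,\omega_i\ne\omega_i'}w_i .$$

**Theorem B.1** (Talagrand, 1995). *For all $x\ge0$, we have $\mathbb P(\mathcal A)\,\mathbb P\big(d_T(\cdot,\mathcal A)\ge x\big)\le e^{-x^2/4}$.*
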